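# Spectral Rank Determines How Few Neurons a Time-Delayed Reservoir Computer Needs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time delays in the output layer allow a reservoir computer to work with fewer neurons. Duan *et al.* found that a single neuron can then reconstruct a scalar chaotic signal, yet fails on the Lorenz system. Here we determine how far the reduction can go. For any ergodic flow on a closed manifold, the least mean-square error of a free-running reservoir of $q$ tanh neurons converges, as the sampling step tends to zero, to the integral of all but the $q$ largest eigenvalues of the signal's cross-spectral matrix. The number of neurons needed is therefore exactly the rank of that matrix, whatever the dimension or entropy of the dynamics. The lower bound is the classical one for linear filters. We attain it with an autonomous network that has constant weights and no bias, mask or external clock. The Rössler and Chua systems need one neuron. The Lorenz system needs exactly two, and we give a formula for its one-neuron error.

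---

Recurrent neural networks are widely used to build models of physical systems from time series. In reservoir computing (RC), a fixed network is driven by the data and a linear readout is fitted to the next sample. Feeding this readout back to the input turns the network into an autonomous model [1,2]. The cost of such a model, especially in hardware, grows with the number of neurons. One way to lower it is to let the readout use past states of the neurons as well as present ones [3–5].

Several lines of work bear on how small the network can be. Hart, Hook and Dawes proved that sufficiently large reservoirs can reproduce structurally stable dynamics [6]. Koltai and Kunde related linear prediction from delays to cyclic vectors of the Koopman operator [7]. A single node can emulate a network when it is supplied with an input mask [8] or time-dependent weights [9]. Networks with output delays can simulate recurrent networks, using a hidden layer that grows with the simulated network [10]. Duan *et al.* [3] used embedding theory to propose that neurons and output lags are interchangeable. In their experiments, one neuron with 600 lags reconstructed a chaotic gene regulation model. One neuron was not enough for the three Lorenz variables, which they attributed to the presence of several scales. Embedding theory does not distinguish these cases, since delays of one generic observable embed either attractor. This leaves two questions: "With unlimited lags, how many neurons does a given system need?" and "What error remains with fewer?"

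In this Letter, we answer both questions for finely sampled flows. We first show that the optimal error is a tail of the cross-spectrum. The proof rests on an embedding theorem, in which one neuron carries the dynamics and $q$ neurons display any $q$ functions of the state. We then compute the neuron number for benchmark systems. Complete proofs are in the Supplemental Information (SI).

We start with the flow $\varphi^t$ of a $C^1$ vector field on a closed (compact, boundaryless) smooth manifold $\mathcal M$. Let $\mu$ be an ergodic invariant probability measure and $X:\mathcal M\to\mathbb R^n$ a continuous signal. The data are $x_k=X(\varphi^{k\Delta t}\xi)$, with $\xi\in\mathcal M$. A bounded attractor in $\mathbb R^n$ is covered by cutting off the vector field far away and placing it on a torus. The time-delayed RC of [3], with unit leakage and unit lag spacing, is

$$
r_k=\tanh(W_{\rm res}r_{k-1}+W_{\rm in}u_k)\in\mathbb R^q,\qquad y_k=\sum_{j=1}^{L}C_jr_{k-j}\in\mathbb R^n. \tag{1}
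$$

Here $W_{\rm out}=(C_1,\dots,C_L)$, and $y_k$ is the prediction of $x_k$. The driven network has $u_k=x_k$. The free-running network has $u_k=y_k$ and defines a map $F$ of the state $(r_{k-1},\dots,r_{k-L})$.

The cross-spectral matrix $S(\omega)\geq0$ is defined by

$$
\int X(\varphi^t\xi)X(\xi)^\top d\mu(\xi)=\int_{\mathbb R}e^{i\omega t}S(\omega)\,d\nu(\omega),
$$

where $\nu$ is a finite measure and $\operatorname{tr}S=1$. Let $\lambda_1(\omega)\ge\dots\ge\lambda_n(\omega)$ be its eigenvalues, and put

$$
\mathcal E_q=\int\sum_{i>q}\lambda_i(\omega)\,d\nu(\omega),\qquad \rho=\operatorname*{ess\,sup}_{\nu}\operatorname{rank}S(\omega). \tag{2}
$$

We call $\rho$ the *spectral rank*. Thus $\mathcal E_q=0$ exactly when $q\ge\rho$.

A model should produce every true trajectory, and it should produce nothing else. Given $T,\delta>0$, call a block of $\lceil T/\Delta t\rceil$ consecutive steps $k\geq0$ a *window*. For a continuous $Y:\mathcal M\to\mathbb R^n$, an orbit of $F$ *matches* $\xi$ on a window if the mean of $|y_k-Y(\varphi^{k\Delta t}\xi)|^2$ there is at most $\delta$.

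We say that $q$ neurons *generate* $Y$ if the following holds for every $W_{\rm in}$ of rank $q$, all $T,\delta>0$ and all sufficiently small $\Delta t$. There are $W_{\rm res}$, $L$, $W_{\rm out}$ and a compact invariant set $\mathcal A$ of $F$, attracting a neighborhood of itself, such that:

- **(G1)** every $\xi\in\mathcal M$ is matched on all windows by a single orbit in $\mathcal A$;
- **(G2)** every orbit in $\mathcal A$ matches some $\xi\in\mathcal M$ on each window.

When speaking of errors against the data, we assume that $\mu$ is ergodic for $\varphi^{\Delta t}$. This excludes at most countably many $\Delta t$ [12].

**Theorem 1.** *Let $1\le q\le n$.*

*(a) For $\mu$-almost every $\xi$, every $L$, every $W_{\rm out}$ and every sequence $r_k\in[-1,1]^q$,*

$$
\liminf_{N\to\infty}\frac1N\sum_{k=0}^{N-1}|x_k-y_k|^2\ \ge\ \mathcal E_q .
$$

*(b) For every $\varepsilon>0$, $q$ neurons generate a continuous $Y$ with $\|X-Y\|_{L^2(\mu)}^2\le\mathcal E_q+\varepsilon$.*

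*Consequently, the least mean-square error of a free-running network of $q$ neurons tends to $\mathcal E_q$ as $\Delta t\to0$. It can be made arbitrarily small if and only if $q\ge\rho$.*

Part (a) is a pathwise form of Brillinger's bound for dynamic principal components [11]. It covers driven and free-running networks, however they are trained. In Brillinger's theory, the bound is attained by a filter that reads the true signal, including its future. Part (b) attains it with no input at all. The same $q$ neurons must therefore also run the dynamics, which may have any dimension. The next theorem shows that they can.

**Theorem 2.** *Let $f$ be a $C^1$ diffeomorphism of a closed manifold $\mathcal K$ and let $\Psi:\mathcal K\to\mathbb R^q$ be continuous. Fix $D_0,\dots,D_{J-1}\in\mathbb R^{n\times q}$, a matrix $W_{\rm in}$ of rank $q$, and $\eta>0$. There is a constant $K$ such that, for every sufficiently large even $P$, some free-running network (1) with $L=JP$ and $W_{\rm res}=-P^{1/4}I$ has the following properties.*

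*(a) There are a $C^1$ embedding $E$ of $\mathcal K$ into the state space and a diffeomorphism $g$, within $\eta$ of $f$ in $C^1$, with $F^P\circ E=E\circ g$. The manifold $E(\mathcal K)$ attracts a neighborhood of itself exponentially under $F^P$.*

*(b) The outputs of the orbit starting at $E(v)$ satisfy*

$$
\Big|y_k-\sum_{l=0}^{J-1}D_l\Psi(g^{-l}v)\Big|\le\eta
$$

*for all but $K$ of the steps $0\le k<P$. At the remaining steps, $|y_k|\le KP^{1/4}$.*

As in [8–10], the units of a larger network are laid out in time. Here the neurons alternate between saturated values, interrupted once every $P$ steps by a short burst in which the computation takes place. Each burst triggers the next. Its time slots form a Sidon set, a classical device against intermodulation [13], so that constant weights can address each connection separately. To deduce Theorem 1(b), we add a horseshoe that supplies small corrections to the flow, in the spirit of the control of chaos [14].

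We now turn to the benchmark systems, for which the spectral rank can be found from the equations.

**Theorem 3.** *(a) Suppose that $\dot X=AX+BN$ on the support of $\mu$, where $N:\mathcal M\to\mathbb R^m$ is continuous and the pair $(A,B)$ is controllable. Then $\rho\le m$. In particular, one neuron suffices for all three variables of the Rössler system, and for those of the Chua system.*

*(b) For the classical Lorenz system with its physical measure, $\rho=2$, and two neurons generate $X=(X_1,X_2,X_3)$ itself. If $s_1$ and $s_3$ are the power spectral densities of the centered variables $X_1$ and $X_3$, then*

$$
\mathcal E_1=\int_{\mathbb R}\min\Big\{\Big(2+\frac{\omega^2}{100}\Big)s_1(\omega),\ s_3(\omega)\Big\}\,d\omega>0. \tag{3}
$$

The Lorenz failure observed in [3] thus persists for every choice of weights, lags and sampling step. Its cause is that symmetry makes $X_1$ and $X_3$ uncorrelated at all lags, while their spectra overlap. One neuron supplies only one complex amplitude per frequency. Rescaling the variables leaves $\rho$ unchanged, and the error (3) would vanish if the two variables occupied separate frequency bands. A scalar signal has no such obstruction. This agrees with the success on the gene regulation model, although that delay equation lies outside our finite-dimensional hypotheses.

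Finally, we comment on the hyper-parameters and on the scope of the results. The delay line spans a physical time that stays bounded as $\Delta t\to0$. The bursts appear in $y_k$ as spikes of vanishing mean square. Averaging over $P$ steps, which is again a linear readout, reduces them to $O(P^{-3/4})$ and gives uniform accuracy. If such a second readout is allowed, $W_{\rm res}$ may also be prescribed, for instance at random, because a change in $W_{\rm res}$ can be absorbed into $C_1$ without changing $F$.

Our weights and initial states are constructed, and the reservoir in Theorem 2 is not contracting. We do not claim that ridge regression finds them. The required sampling step is very small, and we have not determined the optimum at a fixed step. The lower bound is free of these restrictions.

In conclusion, output delays can reduce a reservoir to the spectral rank of its signal and no further. Below that rank, the optimal error is given by (2). Since cross-spectra can be estimated from data, (2) indicates before any training whether a proposed reservoir is too small.

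---

# Supplemental Information

## I. Proof of Theorem 1(a)

By Birkhoff's theorem, for almost every $\xi$ and all $j$,

$$
\frac1N\sum_{k<N}x_{k+j}x_k^\top\to\int e^{i\omega j\Delta t}S(\omega)\,d\nu(\omega).
$$

Fix such a $\xi$, and any $r$ and $W_{\rm out}$. Pass to a subsequence of $N$ along which the error tends to its lower limit and all lagged correlations of the bounded sequence $(x_k,r_k)$ converge. By Herglotz's theorem, the limits are the Fourier coefficients of a positive semidefinite matrix measure $M$ on the circle. Its $xx$-block is the image of $S\,d\nu$ under $\omega\mapsto\omega\Delta t \bmod 2\pi$.

Put $\hat C(\theta)=\sum_jC_je^{-ij\theta}$ and $R=(I,-\hat C)$. The limiting error is $\int\operatorname{tr}(R\,dM\,R^*)$. Let $\Pi(\theta)$ be the orthogonal projection onto $(\operatorname{ran}\hat C(\theta))^\perp$. It has rank at least $n-q$, and $\Pi R=(\Pi,0)$. Hence

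$$
\int\operatorname{tr}(R\,dM\,R^*)\ge\int\operatorname{tr}(\Pi R\,dM\,R^*\Pi)=\int\operatorname{tr}\big(\Pi(\omega\Delta t)S(\omega)\big)\,d\nu\ge\mathcal E_q,
$$

where the last step is Ky Fan's minimum principle. ∎

## II. An invariant graph lemma

Embed $\mathcal K$ in $(-\frac12,\frac12)^{n_0}$. Let $\mathcal N$ be a closed tubular neighborhood inside this cube, with smooth nearest-point projection $\pi$. We need the standard graph transform, with constants that do not depend on the number of transverse variables. Products carry the maximum norm.

**Lemma 1.** *Let $\mathcal B$ be a compact box in a finite-dimensional normed space. Let $\Phi=(\Phi_1,\Phi_2):\mathcal N\times\mathcal B\to\mathbb R^{n_0}\times\mathcal B$ be $C^1$, with*

$$
\|\Phi_1-f\pi\|_{C^1}\le\sigma,\qquad\|D\Phi_2\|\le\sigma,
$$

*where $\pi$ acts on the first factor. If $\sigma$ is small, there are a $C^1$ map $E=(E_1,E_2):\mathcal K\to\mathcal N\times\mathcal B$ with $\pi E_1=\mathrm{id}$, and a diffeomorphism $g$ within $O(\sigma)$ of $f$ in $C^1$, such that $\Phi E=Eg$. All orbits approach $E(\mathcal K)$ at a uniform exponential rate. The threshold for $\sigma$ and the implied constant depend only on $f$ and $\mathcal N$.*

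*Proof.* Write $\Phi=(a,0)+c$, with $a=\pi\Phi_1$ and $c=(\Phi_1-\pi\Phi_1,\Phi_2)$. Then $\|a-f\pi\|_{C^1}$ and $\|Dc\|$ are $O(\sigma)$.

Consider the $C^1$ sections $E=(\mathrm{id},0)+e$ with values in $\mathcal N\times\mathcal B$, with $\pi E_1=\mathrm{id}$ and $\|De\|\le1$. For each of them, $g_E=aE$ is within $O(\sigma)$ of $f$ in $C^1$. It is therefore a diffeomorphism with $\|Dg_E^{-1}\|=O(1)$. The transform $e\mapsto cEg_E^{-1}$ preserves this class, and its values have derivative $O(\sigma)$.

The fibers $\pi^{-1}(v)\times\mathcal B$ are convex. The mean value inequality gives $\|g_E^{-1}-g_{E'}^{-1}\|_\infty=O(\|e-e'\|_\infty)$, and then shows that the transform is $O(\sigma)$-Lipschitz in the supremum norm. Derivatives transform by

$$
De\mapsto Dc\,DE\,(Da\,DE)^{-1}.
$$

This map is $O(\sigma)$-Lipschitz in $De$ and continuous in $e$. By the fiber contraction theorem [15], the iterates converge in $C^1$ to a fixed section $E$. Put $g=g_E$.

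For $Z$ in the fiber over $v$, the identity $e(aEv)=c(Ev)$ gives

$$
\Phi Z-E(aZ)=[c(Z)-c(Ev)]+[e(aEv)-e(aZ)].
$$

The norm of this vector is $O(\sigma)\|Z-Ev\|$, which proves the attraction. ∎

## III. Proof of Theorem 2

**Step 1: the network to be simulated.** Rescale $\Psi$ and the $D_l$ so that $|\Psi|\le\frac12$. Choose $\sigma$ so small that Lemma 1 gives $g$ within $\eta$ of $f$, and that $\sigma\sum_l\|D_l\|\le\eta/2$.

Linear combinations of tanh units are dense in $C^1$ on compact sets [16]. Apply this to $\operatorname{artanh}(f\pi)$ and to a smooth approximation of $\operatorname{artanh}(\Psi\pi)$. We obtain

$$
H(v)=\tanh(B_1v+\theta),\qquad G(v)=\tanh(B_2H(v)),\qquad\tilde\Psi(v)=\tanh(B_3H(v)),
$$

with $\|G-f\pi\|_{C^1(\mathcal N)}\le\sigma/2$ and $|\tilde\Psi-\Psi\pi|\le\sigma$ on $\mathcal N$. This network is now fixed. Implied constants below may depend on it, but not on $P$.

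**Step 2: time slots.** List the following slots, in this order:

1. ten *clock* slots, five even and five odd;
2. for each component of $H$, an even *hidden* slot and an odd twin;
3. for each component of $G$, an even *register* slot and an odd twin;
4. an even *display* slot and an odd *blank* slot.

All slots except the clock slots are *data* slots. The $a$th slot has position $t_a=10^a$ or $10^a+1$, according to its assigned parity. Let $w=1+\max_at_a$, let $P>4w$ be even, and put $\Gamma=P^{1/4}$. Frame $m$ consists of the times $mP\le k<(m+1)P$. A time $k$ lies in slot $a$ if $k\equiv t_a\pmod P$. It is *idle* if it lies in no slot.

Comparing decimal digits gives the Sidon property:

**(S)** If two sums of at most three positions are congruent modulo $P$, they have the same terms, counted with multiplicity.

For $a\ne c$, let $j(a,c)\in\{1,\dots,P-1\}$ be congruent to $t_a-t_c$. These lags are distinct by (S). None equals $w$, because $|t_a-t_c|<w$.

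We work with the variables

$$
s_k=(-1)^kr_k,\qquad p_k=1+s_k\in[0,2]^q.
$$

For neuron $i$ and data slot $a$, we specify an *intended input*

$$
\theta_a+\sum_cB^i_{ac}\,s^1[c], \tag{S1}
$$

where $s^1[c]$ is the latest earlier value of neuron 1 in slot $c$. Hidden slots read the registers through $B_1$ and $\theta$. Registers read the hidden slots through $B_2$. The display slot of neuron $i$ reads the hidden slots through row $i$ of $B_3$. A twin has the same intended input as its partner, and the blank slot has intended input zero. No slot reads itself.

Suppose the registers of neuron 1 hold $v$ at the start of a frame. By the order of the slots, the intended inputs then produce $H(v)$, $G(v)$ and $\tilde\Psi(v)$ during that frame.

**Step 3: the weights.** Define

$$
\alpha^i_{j(a,c)}=\begin{cases}
\Gamma/9,&a\text{ and }c\text{ clock},\\
\big(\Gamma+\theta_a-\sum_{b}B^i_{ab}\big)/20,&a\text{ data},\ c\text{ clock},\\
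B^i_{ac},&a\text{ and }c\text{ data}.
\end{cases}
$$

Set all other $\alpha^i_j$ to zero, except for $\alpha^i_w$, which is chosen so that $\sum_j\alpha^i_j=\Gamma$. The weights in the first line sum to $10\Gamma$. Hence, for large $P$, we have $\alpha^i_w<0$ and $\alpha^i_j\le\Gamma/9$ for all $j$. Only boundedly many weights are nonzero, and each is $O(\Gamma)$.

Let $W_{\rm in}^+$ be a right inverse of $W_{\rm in}$. Take $W_{\rm res}=-\Gamma I$ and the readout $y_k=d_k+W_{\rm in}^+e_k$, where

$$
d_k=\sum_{l=0}^{J-1}D_l\sum_{j=lP+w}^{(l+1)P-w-1}r_{k-j},\qquad e^i_k=\Gamma r^i_{k-1}+\sum_j(-1)^j\alpha^i_jr^1_{k-j}.
$$

This readout has constant coefficients and lags at most $JP$. Since tanh is odd, the closed loop becomes $s^i_k=\tanh U^i_k$, with

$$
U^i_k=-\Gamma+\sum_j\alpha^i_jp^1_{k-j}+(-1)^k(W_{\rm in}d_k)^i. \tag{S2}
$$

Each inner sum in $d_k$ has an even number of terms, and $\sum_j\alpha_j^i=\Gamma$. Therefore

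$$
d_k=\sum_lD_l\sum_{j=lP+w}^{(l+1)P-w-1}(-1)^{k-j}p_{k-j},\qquad e^i_k=(-1)^k\Big(\sum_j\alpha^i_jp^1_{k-j}-\Gamma p^i_{k-1}\Big). \tag{S3}
$$

**Step 4: the clock sustains itself.** The *deviation* of neuron $i$ is $p^i_k$ at an idle time and $2-p^i_k$ at a clock time. Call a history *locked* if all its deviations are at most $P^{-2}$.

Suppose the $L$ values before time $k$ are locked. Then $d_k=O(1)$ by (S3). If $k$ lies in a slot, $d_k$ involves only idle times, because none of its lags is congruent to a number in $(-w,w)$. There are three cases.

*Clock time.* If $k$ lies in slot $a$, the only lag with nonzero $\alpha^i_j$ that can reach slot $c$ is $j(a,c)$, and none reaches slot $a$. The other nine clock slots give

$$
U^i_k=-\Gamma+9\cdot\tfrac\Gamma9\cdot2+O(1/P)=\Gamma+O(1/P).
$$

*Data time.* The same observation, applied to the ten clock slots and the data slots, shows that $U^i_k$ equals (S1) plus an error. The error is a linear combination of deviations, with coefficients of total absolute value $O(P)$. It is therefore $O(1/P)$.

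*Idle time.* If $k-j(a,c)$ lies in slot $b$, then $k\equiv t_a+t_b-t_c$. Here $c\ne a$, and $c\ne b$ because $k$ is idle. For a second such triple, (S) gives $\{a,b,c'\}=\{a',b',c\}$ as multisets. This forces $c=c'$ and $\{a,b\}=\{a',b'\}$, so there are at most two triples. The term of lag $w$ is nonpositive. Hence, for large $P$,

$$
U^i_k\le-\Gamma+2\cdot\tfrac\Gamma9\cdot2+O(1)\le-\Gamma/2.
$$

At clock and idle times, the new deviation is thus at most $2e^{-\Gamma}<P^{-2}$, and $\tanh'U^i_k\le4e^{-\Gamma}$. In particular, a locked history stays locked.

**Step 5: the invariant manifold.** Write the state $(s_k)_{-JP\le k<0}$ as $(v,z)$. Here $v\in\mathcal N$ lists the latest register values of neuron 1, and $z$ lists all other entries. Locked states correspond to $z$ in a box $\mathcal B$. Since $P$ is even, $F^P$ is represented in these coordinates by a map $\Phi:\mathcal N\times\mathcal B\to\mathbb R^{n_0}\times\mathcal B$.

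First give $z$ the maximum norm with weight $P^2$ on clock and idle entries and weight 1 on data entries. Propagate a unit tangent vector through one frame. Let $M_k$ be the largest weighted variation of an entry up to time $k$.

At a clock or idle time, the new weighted variation is at most

$$
P^2\cdot4e^{-\Gamma}\cdot O(P)\,M_{k-1}\le M_{k-1}/P.
$$

At a data time, the error in Step 4 varies by $O(1/P)M_{k-1}$, so $M_k=O(M_{k-1})$. A frame has boundedly many data times, and therefore $M_k=O(1)$ throughout.

It follows that the new clock and idle entries have weighted derivative $O(1/P)$. By induction over the data slots, each new data entry differs by $O(1/P)$ in $C^1$ from its intended value. That value is zero or a component of $H(v)$, $G(v)$ or $\tilde\Psi(v)$.

Now multiply the weight of each entry of $z$ in frame $-l$ by $\kappa^l$, where $0<\kappa<1$. Under $\Phi$, old entries move back one frame and gain a factor of at most $\kappa$. New entries of $z$ carry the factor $\kappa$. Thus

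$$
\|D\Phi_2\|=O(\kappa)+O(\kappa^{-J}/P),\qquad\|\Phi_1-G\|_{C^1}=O(\kappa^{-J}/P).
$$

Choose $\kappa$ small and then $P$ large. Lemma 1 applies and yields $E$ and $g$.

Since $E(\mathcal K)=\Phi^J E(\mathcal K)$, all entries on this manifold are values of tanh, and all deviations lie in $(0,2e^{-\Gamma}]$. Its register values lie within $\sigma$ of $\mathcal K$. So $E(\mathcal K)$ is in the interior of $\mathcal N\times\mathcal B$, and it attracts a neighborhood. This proves (a).

**Step 6: the output.** Extend the orbit of $E(v)$ backward using $g^{-1}$. At the start of frame $m$, the registers hold $v_m=E_1(g^mv)$, and $\pi v_m=g^mv$.

Sum $(-1)^kp_k$ over the slot times of frame $m$. Up to $O(1/P)$, the even and odd clock slots cancel, and each twin cancels its partner. The display and blank slots leave $\tilde\Psi(v_m)+O(1/P)$.

Let $2w\le k\le P-w$. The $l$th inner sum in (S3) then contains all slot times of frame $-l$ and no other slot time. Hence

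$$
d_k=\sum_lD_l\tilde\Psi(v_{-l})+O(1/P).
$$

All lags occurring in $e_k$ are congruent to numbers in $(-w,w]$. For these $k$ they reach only idle times, so $e_k=O(\Gamma P^{-2})$. By the choice of $\sigma$, the first estimate in (b) holds for large $P$. Fewer than $3w$ steps of the frame remain, and at these (S3) gives $y_k=O(\Gamma)$. ∎

## IV. Proof of Theorem 1(b)

Consider signals of the form

$$
Y=\sum_{l=0}^{J-1}D_l\,\Psi\circ\varphi^{-lh},\qquad h>0,\quad\Psi\in C(\mathcal M,\mathbb R^q),\quad D_l\in\mathbb R^{n\times q}. \tag{S4}
$$

The first lemma is the construction of dynamic principal components [11], written for a general spectral measure.

**Lemma 2.** *For every $\varepsilon>0$, some $Y$ of the form (S4) satisfies $\|X-Y\|^2_{L^2(\mu)}\le\mathcal E_q+\varepsilon$.*

*Proof.* Write $X\circ\varphi^t=\int e^{i\omega t}dZ(\omega)$, where $Z$ has orthogonal increments with covariance $S\,d\nu$. Let the columns of $V(\omega)$ be orthonormal eigenvectors for the $q$ largest eigenvalues of $S(\omega)$. Since $X$ is real, we can choose them measurably with $V(-\omega)=\overline{V(\omega)}$. Then $\Psi_0=\int V^*dZ$ is real, and $\|X-\int VV^*dZ\|^2=\mathcal E_q$.

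For a finite sum $D(\omega)=\sum_lD_le^{-i\omega \tau_l}$, we have $\sum_lD_l\Psi_0\circ\varphi^{-\tau_l}=\int DV^*dZ$. Since $S\le I$,

$$
\Big\|X-\sum_lD_l\Psi_0\circ\varphi^{-\tau_l}\Big\|\le\sqrt{\mathcal E_q}+\|D-V\|_{L^2(\nu)}.
$$

Such sums with rational $\tau_l$ are dense in $L^2(\nu)$, by continuity and uniqueness of Fourier transforms of finite measures. Averaging $D(\omega)$ with $\overline{D(-\omega)}$ makes the coefficients real without increasing $\|D-V\|$. Shifting $\Psi_0$ in time makes the $\tau_l$ nonnegative multiples of some $h$. Finally, approximate the shifted $\Psi_0$ in $L^2(\mu)$ by a continuous function. ∎

**Lemma 3.** *Every $Y$ of the form (S4) is generated by $q$ neurons.*

*Proof.* Fix $W_{\rm in}$, $T$ and $\delta$, and put $\beta=\sqrt\delta/5$. By inserting zero matrices in (S4), we may take $h$ so small that $|Y\circ\varphi^t-Y|\le\beta$ for $0\le t\le h$. Put

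$$
P=2\lfloor h/(2\Delta t)\rfloor,\qquad h'=P\Delta t.
$$

Then $h'\le h$, and $h'\to h$ as $\Delta t\to0$. Embed $\mathcal M$ in a Euclidean space, with nearest-point projection $\pi_{\mathcal M}$. Let $\Lambda\ge1$ be a Lipschitz constant of $\varphi^h$. We shall choose $\gamma$, then $\eta\le\min(\beta,\gamma/2)$, and then $\Delta t$, each sufficiently small.

*The simulated map.* Let $b_1,\dots,b_R$ be a $\gamma/8$-net in the ball $|b|\le(\Lambda+1)\gamma$. Take disjoint closed intervals $I_1,\dots,I_R\subset(0,1)$ of length at most $1/(2\Lambda)$. Let $\Theta$ be a horseshoe diffeomorphism of $S^2=\mathbb R^2\cup\{\infty\}$ that maps each strip $Q_i=I_i\times[0,1]$ onto $[-1,2]\times I_i$, by an increasing affine map in each coordinate. Let $b$ be a smooth map from $S^2$ into the ball, equal to $b_i$ on $Q_i$. For small $\gamma$,

$$
f(\zeta,\vartheta)=\big(\pi_{\mathcal M}(\varphi^h\zeta+b(\vartheta)),\ \Theta\vartheta\big)
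$$

is a diffeomorphism of $\mathcal K=\mathcal M\times S^2$. Apply Theorem 2 to $f$, with $\Psi$ depending on the first factor only. The set $\mathcal A=\bigcup_{0\le k<P}F^kE(\mathcal K)$ is compact, invariant and attracting.

*The outputs.* Every orbit $(\zeta_m,\vartheta_m)_{m\in\mathbb Z}$ of $g$ satisfies

$$
|\zeta_{m+1}-\varphi^h\zeta_m|\le(2\Lambda+3)\gamma. \tag{S5}
$$

For small $\gamma$, uniform continuity gives $|\sum_lD_l\Psi(\zeta_{m-l})-Y(\zeta_m)|\le\beta$. So $|y_k-Y(\zeta_m)|\le2\beta$ at all but $K$ steps of frame $m$.

Suppose that every frame $m$ meeting a given window satisfies

$$
|Y(\zeta_m)-Y(\varphi^{mh'}\xi)|\le\beta. \tag{S6}
$$

Then $|y_k-Y(\varphi^{k\Delta t}\xi)|\le4\beta$ at the nonexceptional steps of the window. The window has at least $TP/h$ steps and meets at most $2T/h+3$ frames. The exceptional steps therefore add $O(P^{-1/2})$ to the mean square. For small $\Delta t$, the total is less than $\delta$, so the orbit matches $\xi$ on that window.

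*Property (G2).* Let $m_0$ be the first frame meeting the window, and put $\xi=\varphi^{-m_0h'}\zeta_{m_0}$. The number of frames involved is bounded independently of $\gamma$ and $\Delta t$. Hence (S5) implies (S6) when both are small. An orbit that starts inside a frame is a time shift of one that starts at a frame boundary, so it is covered too.

*Property (G1).* Fix $\xi$ and put $\xi_m=\varphi^{mh'}\xi$. For small $\gamma$, it suffices by (S6) to find an orbit of $g$ with $|\zeta_m-\xi_m|\le\gamma$ for all $m\ge0$.

Call a $C^1$ curve

$$
t\mapsto\big(\zeta(t),(t,\chi(t))\big)\in\mathcal M\times[0,1]^2,\qquad0\le t\le1,
$$

*flat* if $|\zeta'|,|\chi'|\le\gamma/(8\Lambda)$. On $\mathcal M\times Q_i$, the map $f$ is a product. It stretches $t$ by at least $6\Lambda$ and the other directions by at most $2\Lambda$. For small $\eta$, the $g$-image of the part of a flat curve over $I_i$ therefore contains a flat curve.

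We construct flat curves $c_m$ with $c_{m+1}\subset g(c_m)$ and $|\zeta-\xi_m|\le\gamma$ on $c_m$. For $c_0$, take $\zeta\equiv\xi$ and $\chi\equiv\frac12$. Given $c_m$, for small $\Delta t$ we have

$$
|\xi_{m+1}-\varphi^h\zeta(0)|\le|\varphi^{h'}\xi_m-\varphi^h\xi_m|+\Lambda\gamma\le(\Lambda+1)\gamma.
$$

Choose $b_i$ within $\gamma/8$ of $\xi_{m+1}-\varphi^h\zeta(0)$. Flatness gives

$$
|\varphi^h\zeta(t)+b_i-\xi_{m+1}|\le\gamma/4\qquad\text{for all }t.
$$

Projection onto $\mathcal M$ at most doubles this distance, and replacing $f$ by $g$ adds at most $\gamma/2$. So we may take for $c_{m+1}$ the flat curve in the image of the part of $c_m$ over $I_i$.

The nonempty compact sets $g^{-m}(c_m)$ are nested. Any common point has the required orbit. ∎

Lemmas 2 and 3 prove Theorem 1(b). By (G1) and Birkhoff's theorem, for almost every $\xi$ some free-running orbit has long-time root-mean-square error at most $\sqrt{\mathcal E_q+\varepsilon}+\sqrt\delta$ against the data. Together with part (a), this proves the last assertions of Theorem 1. ∎

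## V. Proof of Theorem 3

**(a)** Let $\Pi$ be the orthogonal projection onto $(\operatorname{ran}B)^\perp$. Then $\Pi(\dot X-AX)=0$ in $L^2(\mu)$, so $\Pi(i\omega-A)S(\omega)=0$ for $\nu$-almost every $\omega$. By the Hautus test, controllability implies that $(i\omega-A,\,B)$ has rank $n$ for every $\omega$. Thus $\Pi(i\omega-A)$ has rank $n-\operatorname{rank}B$, and $\operatorname{rank}S(\omega)\le m$.

The Rössler system has the linear equations $\dot X_1=-X_2-X_3$ and $\dot X_2=X_1+aX_2$. The Chua system has $\dot X_2=X_1-X_2+X_3$ and $\dot X_3=-bX_2$, with $b\ne0$. In each case, let $N$ be the right side of the remaining equation and $B$ the corresponding coordinate vector. The vectors $B,AB,A^2B$ are independent, so $\rho\le1$.

**(b)** We use two facts about the Lorenz system with parameters $(10,28,8/3)$. Its attractor carries a unique physical measure [17]. For this measure, correlations of Hölder observables decay exponentially [18].

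By uniqueness, $\mu$ is invariant under $(X_1,X_2,X_3)\mapsto(-X_1,-X_2,X_3)$. Hence $X_1$ and $X_2$ have mean zero and are uncorrelated with $X_3$ at every lag. The first Lorenz equation says that $X_2=X_1+\dot X_1/10$. The cross-spectral measure is therefore block diagonal, with blocks

$$
s_1(\omega)\begin{pmatrix}1\\1+i\omega/10\end{pmatrix}\begin{pmatrix}1\\1+i\omega/10\end{pmatrix}^{*}d\omega
\qquad\text{and}\qquad
s_3(\omega)\,d\omega+\Big(\int X_3\,d\mu\Big)^2\delta_0 .
$$

The atom has rank one. The density has eigenvalues $(2+\omega^2/100)s_1$, $s_3$ and $0$, which gives the formula (3). By exponential decay, $s_1$ and $s_3$ are real analytic. Neither vanishes identically, so both are positive outside a discrete set. Hence $\mathcal E_1>0$ and $\rho=2$.

Finally, extend $X_1$ and $X_3$ smoothly to the torus from a large ball containing the attractor, and extend $X_2$ as $X_1+\dot X_1/10$. As $h\to0$, the signals

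$$
\Big(X_1,\ X_1+\frac{X_1-X_1\circ\varphi^{-h}}{10h},\ X_3\Big)
$$

converge uniformly to $X$. They have the form (S4) with $\Psi=(X_1,X_3)$, so two neurons generate them by Lemma 3. By the triangle inequality, the class of signals generated by two neurons is closed under uniform limits. It therefore contains $X$. ∎
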